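# Sharp Complexity Bounds for Three-Term Subspace Methods with the Dai–Liao Conjugacy Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TCGS method of Yao, Wu, Yang, and Xu builds its direction from two gradients and one step, subject to the Dai–Liao conjugacy condition. We determine the best worst-case rate of unrestarted methods of this form on smooth strongly convex functions with large condition number $\kappa$, in unrestricted dimension. With exact line search, a single function forces all of them to take $\Omega(\kappa\ln(1/\varepsilon))$ iterations to reduce the error by a factor $\varepsilon$. With worst-case strong Wolfe steps, the lower bound grows by the factor $\ln\kappa/\ln\ln\kappa$, so they are slower than steepest descent. This second result assumes fixed Wolfe and Dai–Liao parameters and a convexity modulus bounded away from zero. TCGS attains both orders. In the Wolfe case, this holds without its acceleration step and for as long as its directions are descent directions.

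## 1. Introduction

Consider the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Write $\kappa=L/\mu$ and $f^*=\min f$. A line search method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0.\tag{2}$$
Put $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. A step along a descent direction is *exact* if $g_{k+1}^Ts_k=0$. It is a *strong Wolfe step* if
$$f_k-f_{k+1}\ge\rho|g_k^Ts_k|,\qquad |g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|,\tag{3}$$
where $0<\rho<\sigma<1$.

Yuan and Stoer [1] obtained conjugate gradient directions by minimizing a quadratic model on a plane. Andrei [2] and Yao, Wu, Yang, and Xu [3] used the larger subspace $\Omega_{k+1}=\operatorname{Span}\{g_{k+1},s_k,g_k\}$. The TCGS method of [3] takes
$$d_{k+1}=-g_{k+1}+a_ks_k+b_kg_k,\tag{4}$$
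and satisfies, with $t=1$, the Dai–Liao conjugacy condition [4]
$$y_k^Td_{k+1}=-t\,g_{k+1}^Ts_k.\tag{5}$$
The main theorem of [3] states that $\liminf\|g_k\|=0$ for strongly convex functions under (3). It gives no rate. Nesterov's method [5] also has the form (4), with a fixed step length, and converges with ratio $1-\kappa^{-1/2}$. One might therefore hope that a better quadratic model would accelerate TCGS.

We show that no choice of $a_k,b_k$ compatible with (5) and with descent can do so. Let $\Lambda(\kappa)=\ln\kappa/\ln\ln\kappa$. For large $\kappa$ and $\varepsilon\le1/4$, the worst-case numbers of iterations needed to reach $f_k-f^*\le\varepsilon(f_0-f^*)$, over all dimensions, are as follows.

| Line search | Every method of this form | TCGS |
|---|---|---|
| Exact | $\Omega(\kappa\ln(1/\varepsilon))$ | $O(\kappa\ln(1/\varepsilon))$ |
| Strong Wolfe | $\Omega(\kappa\Lambda(\kappa)\ln(1/\varepsilon))$ | $O(\kappa\Lambda(\kappa)\ln(1/\varepsilon))$ |

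In the second row, $\rho$, $\sigma$, $t$, and a positive lower bound for $\mu$ are fixed. The worst case includes the choice of steps satisfying (3), and the upper bound holds as long as the directions are descent directions. Steepest descent needs only $O(\kappa\ln(1/\varepsilon))$ iterations under (3). As in the convergence analysis of [3], we impose (3) on the step actually taken. We thus omit the acceleration step of TCGS, which has no effect after an exact search.

Slow examples for particular conjugate gradient formulas go back to Nemirovski and Yudin [6]. Under exact line search, TCGS is the Polak–Ribière–Polyak method. The best previous global rate for it that we know is that of Das Gupta, Freund, Sun, and Taylor [7], which gives $O(\kappa^2\ln(1/\varepsilon))$ iterations. They also computed bad examples for up to four iterations. Kuruzov, Dorofeev, and Gasnikov [8] proved an $\Omega(\kappa\ln(1/\varepsilon))$ bound for methods that minimize $f$ itself over a subspace with short memory. Their trajectories consist of exact gradient steps, which violate (5), so their bound does not cover the present methods. To our knowledge, the lower bounds for all coefficient rules and the sharp factor $\Lambda(\kappa)$ are new.

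We use several known ideas. In a plane, conjugacy and descent determine the search direction. This fact lies behind the nonconvex counterexamples of Powell [9], Dai [10], and Diao [11]. As in [8], we prescribe a self-similar trajectory and apply the interpolation theorem of Taylor, Hendrickx, and Glineur [12]. Our upper bounds refine an angle estimate of Powell [13]. The main new step is to join many planar pieces so that the method never has a choice of direction, while the data remain strongly convex.

Section 2 describes the search directions. Section 3 constructs two examples, and Section 4 proves the bounds.

## 2. Derivation of the Search Direction

TCGS minimizes $g_{k+1}^Td+\frac12d^TB_{k+1}d$ over the vectors (4). It uses $B_{k+1}s_k=y_k$ and the estimates
$$g_k^TB_{k+1}g_k=\frac{3\|y_k\|^2\|g_k\|^2}{2s_k^Ty_k},\qquad g_k^TB_{k+1}g_{k+1}=g_k^T\Big(I+\frac{y_ky_k^T}{s_k^Ty_k}-\frac{s_ks_k^T}{s_k^Ts_k}\Big)g_{k+1}.$$
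Let $y_k^\perp$ be the component of $y_k$ orthogonal to $s_k$. The two stationarity equations give
$$a_k=\frac{g_{k+1}^Ty_k-g_{k+1}^Ts_k-b_kg_k^Ty_k}{s_k^Ty_k},\qquad b_k=\frac{(g_{k+1}^Ts_k)(g_k^Ty_k^\perp)}{\frac32\|g_k\|^2\|y_k\|^2-(g_k^Ty_k)^2}.\tag{6}$$
If $\dim\Omega_{k+1}\le2$, the same formula for $a_k$ is used with $b_k=0$. In both cases (5) holds with $t=1$, and
$$|b_k|\le\frac{2|g_{k+1}^Ts_k|}{\|g_k\|\|y_k\|}.\tag{7}$$

After an exact step, $b_k=0$ and $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2$. After an inexact step, we treat descent as a hypothesis. The descent argument in [3, Lemma 1] compares the model value with its value at $d=0$, which need not have the form (4).

**Definition 1.** Let $t\ge0$. A method belongs to $\mathcal C(t)$ if $d_0=-g_0$, all later directions satisfy (4) and (5), and $g_{k+1}^Td_{k+1}<0$ after every exact step with $g_{k+1}\ne0$.

The coefficients may be random and may use complete knowledge of $f$. TCGS belongs to $\mathcal C(1)$, the Hestenes–Stiefel method to $\mathcal C(0)$, and the untruncated Dai–Liao method to $\mathcal C(t)$.

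**Lemma 1.** *Suppose that a method in $\mathcal C(t)$ has made a step with $s_k^Ty_k>0$.*

*(i) Let the step be exact, and let $g_k,g_{k+1},s_k,v$ lie in a two-dimensional subspace. If $y_k^Tv=0$ and $g_{k+1}^Tv<0$, then $d_{k+1}$ is a positive multiple of $v$.*

*(ii) If $s_k$ is a multiple of $g_k$, then exactly one vector satisfies (4) and (5).*

*Proof.* In (i), both $d_{k+1}$ and $v$ lie on the line of that subspace orthogonal to $y_k$, and both are descent directions. In (ii), (4) reads $d_{k+1}=-g_{k+1}+\beta s_k$, and (5) determines $\beta$. ∎

We use the following coordinates for planar motion. Suppose that vectors $z(m),w(m)$ in a plane satisfy $z(m)^Tw(p)=m-p$. Put
$$g_k=G_kz(m_k),\qquad s_k=\ell_kw(m_{k+1}),\qquad G_k>0,\quad \ell_k(m_{k+1}-m_k)>0.\tag{8}$$
We call $m_k$ the *label* and $G_k$ the *multiplier* of the point. Then $g_k^Ts_k<0$ and $g_{k+1}^Ts_k=0$. Moreover, $y_k^Tw(m_{k+2})=0$ is equivalent to
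$$G_{k+1}=G_k\,\frac{m_{k+2}-m_k}{m_{k+2}-m_{k+1}}.\tag{9}$$

## 3. The Proposed Examples

Let $(e_j)_{j\in\mathbb Z}$ be an orthonormal basis of a Hilbert space, and let $Se_j=e_{j+1}$. Each example specifies gradients $g_k$, steps $s_k$, and decreases $D_k>0$ for $0\le k<K$, together with a ratio $r\in(0,1)$. We extend these to all $k\in\mathbb Z$ by
$$g_{k+K}=rSg_k,\qquad s_{k+K}=rSs_k,\qquad D_{k+K}=r^2D_k,$$
and set
$$x_k=-\sum_{i\ge k}s_i,\qquad f_k=\sum_{i\ge k}D_i.\tag{10}$$
*Cycle $j$* consists of the steps $s_{jK},\dots,s_{jK+K-1}$. The method will start at an index $k_0$.

Both examples contain a small constant $\delta>0$, fixed in Section 4, and a parameter $h$, always taken sufficiently small. The notation $o(1)$ refers to $h\to0$. The positive constants $c,C$ may change from line to line and do not depend on $\delta$ until it is fixed. They are absolute in Example I and depend only on $\rho,\sigma,\bar t$ in Example II.

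### Example I: exact line search

A cycle follows a planar arc in many steps. Brief reversals keep the multipliers bounded. At the end, conjugacy forces a gradient step, which allows the plane to change.

Let $h=1/M$ with $M$ an integer, and define
$$z_j(m)=(m-1)e_j+(1-2m)e_{j+1}+me_{j+2},$$
$$w_j(p)=(p-\tfrac13)e_j-\tfrac13e_{j+1}+(\tfrac23-p)e_{j+2}.$$
For fixed $j$ these vectors lie in one plane, since their three coordinates sum to zero. Also,
$$z_j(m)^Tw_j(p)=m-p,\qquad z_j(1)=z_{j+1}(0)=3w_j(\tfrac13)=-3w_{j+1}(\tfrac23).\tag{11}$$

Choose $0=p_0<\dots<p_M=1$ with gaps $\Delta_i=p_{i+1}-p_i$ given by
$$\Delta_0=\tfrac23,\qquad \Delta_i=\tfrac16\,2^{-i}+\Delta_*\quad(1\le i\le M-2),\qquad \Delta_{M-1}=16h.$$
Here $\Delta_*=(\frac16+o(1))h$ makes the gaps sum to one. For $i\ge1$ we have $h/7\le\Delta_i\le0.09$ and $\Delta_{i-1}\le8\Delta_i$.

Put $u_i=\frac18\min\{\Delta_{i-1},\Delta_i\}$ for $1\le i<M$, and let $K=3M-2$. The labels $m_0,\dots,m_K$ are
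$$0;\quad p_1,\ p_1+u_1,\ p_1-v_1;\quad\dots;\quad p_{M-1},\ p_{M-1}+u_{M-1},\ p_{M-1}-v_{M-1};\quad1,$$
where $v_0=0$ and the numbers $v_i\in(0,u_i)$ are chosen below. The three points associated with $p_i$ form *cluster $i$*.

Use (8) with $z_0,w_0$. The two *short* steps within a cluster have $\ell_k=\delta h$ and $\ell_k=-\delta h$. The remaining $M$ *long* steps have $\ell_k=h$. Long step $i$, for $0\le i<M$, ends at label $p_{i+1}$.

Starting from $G_0=1$, determine the multipliers by (9). We choose $v_i$ inductively so that the multiplier at $p_i-v_i$ is one. The three multipliers in cluster $i$ are then
$$H_i=1+\frac{\Delta_{i-1}+v_{i-1}}{u_i}\in[9,73],\qquad J_i=\frac{H_iv_i}{u_i+v_i},\qquad J_i\,\frac{\Delta_i-u_i}{\Delta_i+v_i}.$$
The last expression is zero at $v_i=0$ and at least $7/2$ at $v_i=u_i$. Hence it equals one for some $v_i\in(0,u_i)$, and then $1<J_i\le9/7$.

For the final application of (9), use $1/3$ in place of $m_{K+1}$. This gives
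$$r:=G_K=1-\tfrac32(\Delta_{M-1}+v_{M-1})\in[1-27h,\,1-24h].$$
By (11), $g_K=rSg_0$, so consecutive cycles fit together.

Finally, put $D_k=\frac12|g_k^Ts_k|$ and $k_0=0$. Long step $i$ has decrease $\frac h2(\Delta_i+v_i)$. For small $\delta$, the total decrease in cycle 0 lies in $[h/2,h]$. Dividing by $1-r^2$ gives
$$\tfrac1{108}\le f_0\le\tfrac1{24}.\tag{12}$$

### Example II: strong Wolfe line search

Here an inexact step makes the direction almost orthogonal to the gradient. The method then spends many exact steps recovering the angle, with very little decrease.

Let $0\le t\le\bar t$ and $4\bar t\delta\le(1-\sigma)^2$. Put
$$r=\sqrt{1-h^2},\qquad \lambda=\delta h^2,\qquad H=\frac4\sigma,\qquad \theta=\frac{1+\sigma}2,\qquad \nu_j=-h\sum_{i>j}r^{i-j-1}e_i.$$
Then
$$\nu_i^T\nu_j=r^{|i-j|},\qquad \nu_j^Te_j=0,\qquad \nu_0=r\nu_1-he_1.$$
Let $\chi$ be the larger root of
$$\chi\big((1-\sigma)h-r^2\chi\big)=t\sigma\lambda,\tag{13}$$
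and put $\xi=\sigma-\chi h$. The root is real and satisfies $0<r^2\chi\le(1-\sigma)h$. Consequently,
$$\sigma h\le\xi h+\chi\le h.\tag{14}$$

Let $M$ be the largest integer with $M^{2M}\le1/h$, and let $K=M+4$. Define
$$m_0=0,\qquad m_1=\frac{\xi h+\chi}{r(H-\xi)}\in[ch,h],\qquad m_i=M^{2(i-1)}m_1\quad(2\le i\le M).$$
For any $m_{M+1}\in[1,\sqrt H]$, we have $m_{i+1}\ge M^2m_i$ for $0\le i\le M$. Put $G_0=H$ and define $G_1,\dots,G_M$ by (9). Each ratio $G_{i+1}/G_i$ lies in $[1,1+1/(M^2-1)]$. Thus $G_i=H+o(1)$ uniformly for $i\le M$. Put
$$G_{M+1}=G_M\frac{1+m_Mm_{M+1}}{1+m_{M+1}^2}=\frac{H+o(1)}{1+m_{M+1}^2}.\tag{15}$$
By the intermediate value theorem, we can choose $m_{M+1}\in[1,\sqrt H]$ so that
$$(1-t\lambda)G_{M+1}=1.\tag{16}$$
Then $1+m_{M+1}^2=H+o(1)$.

Let $\lambda_i=\lambda/M$ for $0\le i<M$, and let $\lambda_M=\lambda_{M+1}=\lambda_{M+2}=\lambda$. The data are as follows.

| Index $i$ | $g_i$ | $s_i$ |
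|---|---|---|
| $0,\dots,M$ | $G_i(\nu_0+m_ie_0)$ | $\lambda_i(e_0/m_{i+1}-\nu_0)$ |
| $M+1$ | $G_{M+1}(\nu_0+m_{M+1}e_0)$ | $-\lambda g_{M+1}$ |
| $M+2$ | $\nu_0$ | $-\lambda g_{M+2}$ |
| $M+3$ | $\xi\nu_0-\chi e_1$ | $he_1$ |

The last step is *long* and has $D_{M+3}=\rho h^2$. The others are *short* and have $D_i=\theta|g_i^Ts_i|$. Set $k_0=M+2$.

**Lemma 2.** *Suppose that $f$ has the prescribed values and gradients, and that a method in $\mathcal C(t)$ started at $x_{k_0}$ has followed the prescribed points up to $x_k$. Then its next direction is a positive multiple of $s_k$. In Example I, this holds for every $t$, and all steps are exact. In Example II, all steps satisfy (3).*

*Proof.* In both examples $s_{k_0}$ is a negative multiple of $g_{k_0}$. By self-similarity, it suffices to check the steps of cycle 0 and the directions that follow them.

In Example I, (8), (9), and Lemma 1(i) apply at every step. This includes the last one, because (11) shows that $s_K$ is a negative multiple of both $g_K$ and $w_0(1/3)$.

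In Example II, the steps $s_0,\dots,s_M$ have the form (8) with $z(m)=\nu_0+me_0$ and $w(p)=e_0-p\nu_0$. Equation (15) says that $y_M^Tg_{M+1}=0$. Thus Lemma 1(i) applies after each of these steps.

After $s_{M+1}$ and $s_{M+2}$ we use Lemma 1(ii). The vector $-g_{M+2}$ satisfies (5) by (16). Since $g_{M+3}^T\nu_0=\sigma$, the vector $\chi e_1=-g_{M+3}+\xi g_{M+2}$ satisfies (5) by (13). For these two steps, the ratios $|g_{i+1}^Ts_i|/|g_i^Ts_i|$ are $\sigma/4+o(1)$ and $\sigma$.

Finally, $g_{M+3}=r\xi\nu_1-(\xi h+\chi)e_1$ and $g_K=rH\nu_1$. Hence the long step is exact, and the definition of $m_1$ gives $y_{M+3}^Ts_K=0$. Lemma 1(i) applies in $\operatorname{Span}\{\nu_1,e_1\}$. The first condition in (3) follows from $\theta>\rho$ and (14). ∎

## 4. Convergence Analysis

We use the following assumptions.

**Assumption 1.** The function $f$ belongs to $\mathcal F_{\mu,L}$, with $0<\mu<L$.

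**Assumption 2.** The parameters $0<\rho<\sigma<1$, $t\ge0$, and $\mu_0>0$ are fixed, and $\mu\ge\mu_0$.

The bound $\mu_0$ enters because (5) is not invariant under scaling of $f$ when steps are inexact. Assumption 2 is used only in Theorem 2.

We first show that the examples come from functions satisfying Assumption 1. Define
$$E(k,l)=f_l-f_k-g_k^T(x_l-x_k).$$

**Lemma 3.** *Suppose that, for some $c_0\in(0,1]$, the data (10) satisfy*
$$E(k,l)\ge c_0\big(\|x_k-x_l\|^2+h^2\|g_k-g_l\|^2\big)\qquad(k,l\in\mathbb Z).\tag{17}$$
*Let $\kappa\ge\max\{2,(c_0h)^{-2}\}$. Then any finite part of the data is interpolated, on a finite-dimensional space, by a function in $\mathcal F_{c_0,c_0\kappa}$ with minimum zero.*

*Proof.* By [12, Theorem 4], finitely many triples $(x_k,g_k,f_k)$ are interpolated by a member of $\mathcal F_{\mu,L}$ if and only if every ordered pair satisfies
$$E(k,l)\ge\frac{L^{-1}\|g_k-g_l\|^2+\mu\|x_k-x_l\|^2-2(\mu/L)(g_k-g_l)^T(x_k-x_l)}{2(1-\mu/L)}.$$
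Our triples tend to $(0,0,0)$ as $k\to\infty$, so (17) remains true when this triple is added. The inner product above equals $E(k,l)+E(l,k)\ge0$. Therefore (17) implies the criterion for $\mu=c_0$ and $L=c_0\kappa$. The added triple makes the minimum zero. ∎

For fixed $k$, $E(k,l)$ is the sum, over the steps between $x_k$ and $x_l$, of the *terms*
$$T_i=\begin{cases}-g_k^Ts_i-D_i,&i\ge k,\\ \phantom{-}g_k^Ts_i+D_i,&i<k.\end{cases}\tag{18}$$

**Lemma 4.** *There are absolute constants $\delta,c_0>0$ such that Example I satisfies (17) for all sufficiently large $M$.*

*Proof.* Assign each point to the cycle of the step that ends there. By self-similarity, assume $1\le k\le K$ and $l\ne k$. Write $g_k=Gz_0(m)$, where $r\le G\le73$ and $0.65\le m\le1$. Let $a$ be the index of the cluster containing $x_k$, with $a=M$ if $k=K$.

*Case I: no long step lies between the two points.* Both lie in cluster $a$. Number its points $0,1,2$ for the moment. Its two decreases are $D=\frac12\delta hH_au_a$ and $D'=\frac12\delta hJ_a(u_a+v_a)$. Exactness and conjugacy give
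$$E(0,1)=E(1,0)=D,\qquad E(1,2)=E(2,1)=D',$$
$$E(0,2)=D+D',\qquad E(2,0)=D+D'-\delta h(u_a+v_a).$$
Since $H_a\ge9$, all six numbers are at least $\frac12\delta hu_a\ge c\delta h^2$. The points are within $Ch$ of each other and the gradients are bounded. Hence (17) holds once $\delta$ is fixed.

*Case II: $x_l$ is in cycle $-1$, $0$, or $1$, and $Q\ge1$ long steps lie between the points.* Give long step $i$ of cycle 0 the weight
$$W=\max\{|p_a-p_i|,|p_a-p_{i+1}|\}.$$
Give each long step of cycles $\pm1$ the weight $W=1$. We claim that its term satisfies $T\ge hW/40$, with one exception.

In cycle 0, we have $\Delta_i\le W$ and $|m-p_a|\le W/8$. If $i\ge a$, then $G\ge1$ and
$$T=Gh(p_{i+1}-m)-\tfrac h2(\Delta_i+v_i)\ge\big(\tfrac78-\tfrac9{16}\big)hW.$$
If $i<a$, then $T=Gh(m-p_{i+1})+\frac h2(\Delta_i+v_i)$. This is at least $hW/2$ when $m\ge p_a$. When $m=p_a-v_a$, we have $G=1$, and it is at least $3hW/8$.

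For the neighboring cycles, we use
$$z_0(m)^Tw_{-1}(p)=\tfrac{1-m}3+(2m-1)(p-\tfrac23),$$
$$-z_0(m)^Tw_1(p)=\tfrac m3+(2m-1)(p-\tfrac13).$$
In cycle $-1$, the first expression is nonnegative for $p\ge2/3$. If $i\ge1$, then $p_{i+1}\ge3/4$ and $T\ge h/40$. If $i=0$, the decrease alone gives $T\ge h/3$.

In cycle 1, the second expression gives
$$T\ge r^2h\big(m-\tfrac13-\tfrac12(\Delta_i+v_i)\big).$$
This is at least $h/40$ if $i\ge1$. It is also at least $h/40$ if $i=0$ and $a\ge2$, since then $m\ge0.73$. The exception is $i=0$, $a=1$, where $T\ge-h$ and $Q\ge M$.

Each short step between the points belongs to a cluster adjacent to one of the $Q$ long steps. Charge it to such a step, of weight $W$. Its term has absolute value at most $C\delta hW$. In cycle 0 this holds because all labels in that cluster are within $2W$ of $m$, and in cycles $\pm1$ it is immediate. Each long step receives at most four charges. Fix $\delta$ so small that they total at most $hW/80$.

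The $i$th long step, counted from $x_k$, has weight at least $ih/7$. Thus $E(k,l)\ge Q^2h^2/1120$, less at most $2h$ in the exceptional case. There $Qh\ge1$, so the loss is absorbed for small $h$. Since $\|x_k-x_l\|\le CQh$ and $\|g_k-g_l\|\le C$, (17) follows.

*Case III: $x_l$ is in cycle $j$, with $|j|\ge2$.* The coefficients $\ell_i$ in a cycle sum to one. Hence cycle $j$ has total displacement $r^jw_j(\bar p)$, where
$$\bar p=\sum_{i=0}^{K-1}\ell_im_{i+1}=h\sum_{i=1}^Mp_i+O(h)=\tfrac{11}{12}+o(1).$$
We have $w_j(\bar p)=Y_{j+1}-Y_j$ for $Y_j=-(\bar p-\frac13)e_j-(\bar p-\frac23)e_{j+1}$. Summation by parts in (10) gives $\|x_l\|\le Cr^j$. Also $\|g_l\|\le Cr^j$.

Put $z=z_0(m)$. It is orthogonal to all steps outside cycles $-2,\dots,2$. In these five cycles, the two short steps of cluster $i$ sum to $O(hu_i)$. We may therefore omit the short steps from any consecutive sum, and replace $r$ by one, with error $O(h)$. In particular,
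$$z^T(x_k-x_0)=h\sum_{i<a}(m-p_{i+1})+O(h)\ge-Ch,$$
because only the last summand can be negative.

The long steps of cycles $2$ and $-2$ have nonnegative inner product with $z$, since
$$z^Tw_2(p)=m(p-\tfrac13),\qquad z^Tw_{-2}(p)=(1-m)(p-\tfrac23).$$
Consequently,
$$z^T(x_0-x_l)\ge\begin{cases}z^T(Y_0-Y_3)-o(1)=\frac13-\frac m{12}-o(1),&j\ge2,\\[2pt] z^Tw_{-1}(\bar p)-o(1)=\frac1{12}+\frac m6-o(1),&j\le-2.\end{cases}$$
In both cases $g_k^T(x_k-x_l)\ge1/6$. By (12),
$$E(k,l)\ge\tfrac16-\tfrac1{24}+\tfrac1{108}r^{2j+2}\ge c(1+r^{2j}),$$
which proves (17). ∎

**Lemma 5.** *There are $\delta,c_0>0$, depending only on $\rho,\sigma,\bar t$, such that Example II satisfies (17) for all sufficiently small $h$, uniformly in $t\in[0,\bar t]$.*

*Proof.* This time assign each point to the cycle of the step that starts there. Assume $0\le k<K$.

*Case I: $x_l$ is in cycle 0.* Only short steps lie between the points. Put $P_{ki}=-g_k^Ts_i/\lambda_i$. The term (18) equals $\lambda_i(P_{ki}-\theta P_{ii})$ for $k\le i$, and the negative of this for $k>i$.

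The projections of $g_{M+2}$ and $g_{M+3}$ on $\operatorname{Span}\{\nu_0,e_0\}$ are $\nu_0$ and $\sigma\nu_0$. For $k\le M+1$,
$$P_{ki}=G_k\Big(1-\frac{m_k}{m_{i+1}}\Big)\quad(i\le M),\qquad P_{k,M+1}=G_kG_{M+1}(1+m_km_{M+1}).$$
Thus, for $i\le M+1$, we have $P_{ki}=H+o(1)$ when $k\le i$, and $P_{ki}\le1+o(1)$ when $k>i$. For $i=M+2$, we have $P_{ki}\ge1=P_{ii}$ when $k\le i$, and $P_{ki}=\sigma$ when $k>i$. Since $\sigma<\theta<1$ and $\theta H>2$, every short step of cycle 0 satisfies
$$T_i\ge c\lambda_i.\tag{19}$$

Let $U\le4\lambda$ be the sum of the $\lambda_i$ between the points. Each short step has $\|s_i\|\le C\lambda_i/h$. It also has $\|y_i\|\le C\lambda_i/\lambda$, because $\|y_i\|\le CM^{-2}$ for $i<M$ and all gradients of the cycle are bounded. Therefore
$$E(k,l)\ge cU,\qquad \|x_k-x_l\|^2\le C\delta U,\qquad h^2\|g_k-g_l\|^2\le CU/\delta.$$
This gives (17) once $\delta$ is fixed.

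*Case II: $x_l$ is in cycle $j\ne0$.* We can write
$$g_k=A\nu_0+A'e_0-A''e_1,\qquad \xi\le A\le C,\quad 0\le A'\le C,\quad 0\le A''\le Ch.$$
The long step of cycle $i$ is $s=r^ihe_{i+1}$, with decrease $\rho h^2r^{2i}$. If $i\ge0$, then $-g_k^Ts\ge\xi h^2r^{2i}$. If $i<0$, then $g_k^Ts\ge0$. Since $\xi\to\sigma>\rho$, its term is at least $ch^2r^{2i}$ in both cases.

The short step in position $p$ of cycle $i$ has the form $r^i\lambda_p(\alpha e_i-\beta\nu_i)$, with $|\alpha|\le C/h$ and $|\beta|\le2$. Its decrease is at most $C\lambda_pr^{2i}$. For $i\ne0$,
$$|g_k^Te_i|\le Chr^{|i|},\qquad |g_k^T\nu_i|\le Cr^{|i|}.$$
Hence the absolute values of the terms of all short steps in cycle $i\ne0$ sum to at most $C\delta h^2r^{2i}$. The terms of the short steps in cycle 0 are positive by (19). Fixing $\delta$ sufficiently small, we obtain
$$E(k,l)\ge cV,\qquad V=h^2\sum_{\min(0,j)\le i<\max(0,j)}r^{2i}=|1-r^{2j}|.$$

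The long steps between the points are orthogonal, so their sum has squared norm $V$. The $e_i$-parts of the short steps sum to a vector of squared norm at most $CV$, again by orthogonality. Their $\nu_i$-parts have total length at most
$$Ch^2\sum_{\min(0,j)\le i\le\max(0,j)}r^i\le C|1-r^j|\le C\sqrt V.$$
Thus $\|x_k-x_l\|^2\le CV$. Finally, $h^2\|g_k-g_l\|^2\le Ch^2\max\{1,r^{2j}\}\le CV$. ∎

We can now prove the main results.

**Theorem 1.** *Let the line search be exact.*

*(i) Under Assumption 1, TCGS satisfies $f_k-f^*\le(1-1/\kappa)^k(f_0-f^*)$.*

*(ii) There are absolute constants $C,\kappa_0$ with the following property. For every $\mu,L$ with $L/\mu\ge\kappa_0$ and every $N$, there are a dimension $n$, a function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^n$, and a starting point for which all methods in all classes $\mathcal C(t)$ have the same first $N$ iterates, and*
$$f_k-f^*\ge\tfrac12e^{-Ck/\kappa}(f_0-f^*)\qquad(0\le k\le N).$$

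*Proof.* (i) We may assume that the gradients involved are nonzero. Define
$$q_k=\frac{\|y_k\|}{\|g_k\|},\qquad \gamma_k=\frac{\|g_k\|\|d_k\|}{|g_k^Td_k|}\ge1,\qquad \psi_k=\frac{\|s_k\|\|y_k\|}{s_k^Ty_k}\ge1.\tag{20}$$
Since $g_{k+1}\perp s_k$, formula (6) and Bessel's inequality give
$$\gamma_{k+1}^2=1+\frac{(g_{k+1}^Ty_k)^2\|s_k\|^2}{\|g_{k+1}\|^2(s_k^Ty_k)^2}\le\psi_k^2=q_k^2\gamma_k^2.$$
As $\gamma_0=1$, it follows that $\prod_{j<k}q_j\ge1$, and hence $\sum_{j<k}q_j^2\ge k$.

Smooth convexity and exactness give $f_j-f_{j+1}\ge\|y_j\|^2/(2L)$. Strong convexity gives $\|g_j\|^2\ge2\mu(f_j-f^*)$. Therefore, by the arithmetic–geometric mean inequality,
$$\frac{f_k-f^*}{f_0-f^*}\le\prod_{j<k}\Big(1-\frac{q_j^2}\kappa\Big)\le\Big(1-\frac1\kappa\Big)^k.$$

(ii) Take $c_0\le1$ from Lemma 4, and use Example I with $M=\lfloor c_0\sqrt\kappa\rfloor$. Interpolate the points $x_0,\dots,x_N$ by Lemma 3, and multiply the function by $\mu/c_0$ to place it in $\mathcal F_{\mu,L}$. A method in $\mathcal C(t)$ on the multiplied function acts as a method in $\mathcal C(tc_0/\mu)$ on the original one. By Lemma 2 and strict convexity, it generates the prescribed points. Since $K\ge1/h$ and $1-r\le27h$,
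$$f_k/f_0\ge r^{2\lceil k/K\rceil}\ge\tfrac12e^{-Ch^2k}.$$
This proves the claim because $h^2\le C/\kappa$. ∎

**Remark 1.** Lemma 1(i) uses (4) only through $d_{k+1}\in\Omega_{k+1}$. Thus Theorem 1(ii) covers every rule that chooses a descent direction in $\Omega_{k+1}$ orthogonal to $y_k$. This includes minimization over $\Omega_{k+1}$ of any quadratic model with $B_{k+1}$ positive definite and $B_{k+1}s_k=y_k$. The steps of the example also satisfy (3) whenever $\rho\le1/2$.

**Theorem 2.** *Let Assumption 2 hold. There are positive constants $c,C,\kappa_0$, depending only on $\rho,\sigma,t,\mu_0$, such that the following statements hold for $\kappa=L/\mu\ge\kappa_0$.*

*(i) Under Assumption 1, suppose that the first $k$ directions of TCGS are descent directions and that the corresponding steps satisfy (3). Then*
$$f_k-f^*\le2\exp\Big(-\frac{ck}{\kappa\Lambda(\kappa)}\Big)(f_0-f^*).$$

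*(ii) For every $N$, there are a dimension $n$, a function $f\in\mathcal F_{\mu,L}$ on $\mathbb R^n$, and points $x_0,\dots,x_N$ that every method in $\mathcal C(t)$ generates with suitable steps satisfying (3), such that*
$$f_k-f^*\ge\frac12\exp\Big(-\frac{Ck}{\kappa\Lambda(\kappa)}\Big)(f_0-f^*)\qquad(0\le k\le N).$$

*Proof.* (i) Use the notation (20). By (3),
$$(1-\sigma)|g_j^Ts_j|\le s_j^Ty_j\le2|g_j^Ts_j|.$$
Together with $s_j^Ty_j\ge\max\{\mu\|s_j\|^2,\|y_j\|^2/L\}$, this gives
$$f_j-f_{j+1}\ge\frac{\rho q_j^2}\kappa(f_j-f^*),\qquad \psi_j\le\sqrt\kappa,\qquad \psi_j\le\frac{q_j\gamma_j}{1-\sigma}.\tag{21}$$

Let $\vartheta_j=g_{j+1}^Ts_j/s_j^Ty_j$. Then $|\vartheta_j|\le\sigma/(1-\sigma)$ and $\|s_j\|\le q_j\|g_j\|/\mu_0$. By (7), $|b_j|\le2|\vartheta_j|\|s_j\|/\|g_j\|\le Cq_j$. If $q_j\le1$, formula (6) yields $\|d_{j+1}\|\le C\psi_j\|g_j\|$ and
$$g_{j+1}^Td_{j+1}=-\|g_{j+1}\|^2+\vartheta_jg_{j+1}^T(y_j-s_j)+b_jg_j^T(g_{j+1}-\vartheta_jy_j)\le-(1-Cq_j)\|g_j\|^2.$$
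Hence there is a constant $q_*>0$ such that $q_j\le q_*$ implies $\gamma_{j+1}\le C\psi_j$. By (21), it then implies
$$\psi_{j+1}\le C_1q_{j+1}\psi_j\tag{22}$$
for a constant $C_1$.

Let $P=\lceil2\Lambda(\kappa)\rceil$, and consider $P+1$ consecutive steps $i,\dots,i+P$. If some $q_j$ among them exceeds $q_*$, then $\sum q_j^2\ge q_*^2$. Otherwise (21) and (22) give
$$1\le\psi_{i+P}\le C_1^P\sqrt\kappa\prod_{j=i+1}^{i+P}q_j.$$
Since $\kappa^{1/P}\le\sqrt{\ln\kappa}\le P$, we obtain
$$\sum_{j=i+1}^{i+P}q_j^2\ge PC_1^{-2}\kappa^{-1/P}\ge C_1^{-2}.$$
By (21), every $P+1$ consecutive steps therefore multiply the error by at most $e^{-c/\kappa}$. The factor 2 in the statement accounts for an incomplete final group.

(ii) Put $\bar t=t/\mu_0$ and take $c_0\le1$ from Lemma 5. Use Example II with $h=1/(c_0\sqrt\kappa)$ and conjugacy parameter $tc_0/\mu\le\bar t$. Interpolate $x_{k_0},\dots,x_{k_0+N}$ by Lemma 3 and multiply the function by $\mu/c_0$. This scaling preserves (3) and turns the conjugacy parameter into $t$. By Lemma 2, every method in $\mathcal C(t)$ follows these points with strong Wolfe steps. Moreover,
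$$\frac{f_{k_0+k}}{f_{k_0}}\ge(1-h^2)^{\lceil k/(M+4)\rceil}\ge\tfrac12e^{-2h^2k/M}.$$
The maximality of $M$ gives $2(M+1)\ln(M+1)>\ln(1/h)$, so $M\ge c\Lambda(\kappa)$. Renumbering the points completes the proof. ∎

## 5. Conclusion

Under the stated assumptions, the convergence statement for TCGS can be strengthened to a linear rate. The number of iterations per digit of accuracy has order $\kappa$ with exact line search and $\kappa\ln\kappa/\ln\ln\kappa$ with worst-case strong Wolfe steps. No other coefficients in the class $\mathcal C(t)$ improve either order, because the examples leave the method no choice of direction. Our examples use a dimension that grows with the number of iterations. They do not address restarts, larger subspaces, or the acceleration step of TCGS after an inexact search.

## References

[1] Y.-X. Yuan and J. Stoer, "A subspace study on conjugate gradient algorithms," *ZAMM*, vol. 75, no. 1, pp. 69–77, 1995.

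[2] N. Andrei, "An accelerated subspace minimization three-term conjugate gradient algorithm for unconstrained optimization," *Numerical Algorithms*, vol. 65, pp. 859–874, 2014.

[3] S. Yao, Y. Wu, J. Yang, and J. Xu, "A three-term gradient descent method with subspace techniques," *Mathematical Problems in Engineering*, 2021.

[4] Y.-H. Dai and L.-Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods," *Applied Mathematics and Optimization*, vol. 43, pp. 87–101, 2001.

[5] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[6] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[7] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[8] I. Kuruzov, I. Dorofeev, and A. Gasnikov, "Forgetting matters: when subspace optimization accelerates without the strong convexity parameter," arXiv:2611.00727, 2026.

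[9] M. J. D. Powell, "Nonconvex minimization calculations and the conjugate gradient method," in *Numerical Analysis*, Lecture Notes in Mathematics, vol. 1066, pp. 122–141, Springer, 1984.

[10] Y.-H. Dai, "Convergence properties of the BFGS algorithm," *SIAM Journal on Optimization*, vol. 13, no. 3, pp. 693–701, 2002.

[11] R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants," arXiv:2609.09686, 2026.

[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.

[13] M. J. D. Powell, "Restart procedures for the conjugate gradient method," *Mathematical Programming*, vol. 12, pp. 241–254, 1977.
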